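\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\supp}{supp}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ndof}{N_{\mathrm{dof}}}
\newcommand{\nptc}{N_{\mathrm{patch}}}
\newcommand{\ncell}{N_{\mathrm{cell}}}
\newcommand{\nadj}{N_{\mathrm{adj}}}
\newcommand{\nint}{N_{\mathrm{int}}}
\newcommand{\nsub}{n_{\mathrm{sub}}}
\newcommand{\pad}{\mathbf{P}_{\mathrm{ad}}}
\newcommand{\pv}{\mathbf{P}_{\mathrm{v}}}
\newcommand{\Me}{\mathbf{M}_\epsilon}
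\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\xh}{\widehat{\boldsymbol{x}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{A vertex-based isogeometric multi-patch preconditioner for electromagnetic problems with skewed patches and anisotropic materials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mass matrix of isogeometric 1-forms on conforming three-dimensional multi-patch domains, which is inverted at every step of an explicit scheme for Maxwell's equations. The condition number estimate of Kapidani, Loli, Sangalli, Tani and V\'azquez for their additive Schwarz preconditioner depends on the spline degree, the number of neighboring patches, the parametrization and the permittivity. We use instead subspaces attached to vertices, with frozen coefficients and direct local solvers. For all degrees $p\ge2$, all knot vectors and all conforming patch layouts, the condition number is at most $125\,\vartheta$, where $\vartheta$ measures how far the pulled-back permittivity is from a constant matrix within each patch. For affine patches and patchwise constant permittivity tensors $\vartheta=1$, whatever the skewness, the anisotropy and the jumps. If the pulled-back permittivity is continuous on each closed patch and the splines are uniform and maximally smooth, smaller subspaces give a bound by an absolute constant once $hp\log p$ is below a threshold that depends on this coefficient. With a bounded number of patches per vertex, one application then costs $\cO(\chi^{1/(2p)}p\log p)$ operations per unknown, where $\chi$ measures the skewness. Examples show that, for this method, the exponent $1/(2p)$ and the condition $p\ge2$ cannot be improved, and that the original preconditioner admits no such bounds.
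\end{abstract}

\section{Introduction}\label{sec:intro}
Consider Maxwell's equations in a bounded domain $\Omega\subset\mathbb{R}^3$, written for the electric and magnetic 1-forms $\mathrm{E}$ and $\mathrm{H}$ as
\begin{equation}\label{eq:maxwell}
\star_\epsilon\,\partial_t\mathrm{E}=\dd\mathrm{H}-\mathrm{J},\qquad
\star_\mu\,\partial_t\mathrm{H}=-\dd\mathrm{E}.
\end{equation}
Here $\dd$ is the exterior derivative, $\mathrm{J}$ is the current, and the Hodge operators contain the permittivity $\epsilon$ and the permeability $\mu$, which we allow to be symmetric positive definite tensors. In isogeometric analysis the fields are approximated in the spline de Rham complex of \cite{BSV10,BRSV11}. A Galerkin discretization of \eqref{eq:maxwell} with explicit time stepping, such as the first scheme of \cite{KV23}, requires at each step the solution of systems with mass matrices of 1-forms. We denote by $\Me$ the one associated with $\epsilon$.

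For scalar splines, efficient approximate inverses of the mass matrix were obtained by weight adjustment in \cite{CE18} and by diagonal scaling of a Kronecker product in \cite{LST22}. Kapidani, Loli, Sangalli, Tani and V\'azquez \cite{KLSTV} extended the second approach to 1-forms. On conforming multi-patch domains they use an additive Schwarz preconditioner $\pad$ with one subspace per patch, and prove \cite[Theorem~2]{KLSTV} that
\begin{equation}\label{eq:old}
\kappa_2\big(\pad^{-1/2}\Me\pad^{-1/2}\big)\le C(\mathbf{p},\mathbf{F},\epsilon)\,\nadj(\nint+1).
\end{equation}
The numbers $\nadj$ and $\nint$ count adjacent and interacting patches, and the constant depends on the degrees $\mathbf{p}$, on the parametrization $\mathbf{F}$ and on $\epsilon$. The proof uses the Euclidean condition numbers of the patch mass matrices, which grow exponentially with the degree.

Degree-independent mass preconditioners are known for high-order finite elements, see for instance \cite{AJ19,PKD23}. For 1-forms, the dependence on $\mathbf{F}$ and $\epsilon$ is a separate difficulty. The three components belong to different tensor-product spaces, and they are strongly coupled when the parametric lines are far from orthogonal or the material is anisotropic in an oblique direction. Owezarek and Barham \cite{OB26} proved a sharp bound for the weight-adjusted preconditioner in terms of the extreme eigenvalues of the coefficient. In their Example~4.3 this bound, which is linear in the eigenvalue ratio, is attained for spline 1-forms on every mesh with a constant coefficient. The metric-dependent estimates for the broken-space method of \cite{KSW26} also contain this ratio. The block Kronecker preconditioner of \cite{KLSTV} does capture the coupling of two components, but only inside a patch.

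In this paper we obtain Schwarz estimates that are uniform with respect to this coupling, as well as to the degree and the patch layout. We change the subspace decomposition, and we show that a change is needed. The new preconditioner $\pv$ has one subspace for each vertex of a macro mesh. For conforming patches and degrees at least two, we prove the following.
\begin{itemize}
\item If the macro cells are the patches, the right-hand side of \eqref{eq:old} is replaced by $125\,\vartheta$ for arbitrary knot vectors (Theorem~\ref{thm:main}). The factor $\vartheta$ compares the pulled-back coefficient with a freely chosen constant matrix on each patch. It equals one for affine patches and patchwise constant $\epsilon$.
\item For curved patches with continuous pulled-back coefficient, and for uniform splines of maximal smoothness, smaller macro cells give a bound by an absolute constant as soon as $hp\log p$ is small enough, depending on $\mathbf{F}$ and $\epsilon$. The skewness $\chi$, defined in \eqref{eq:chi}, enters the application cost only through $\chi^{1/(2p)}$ (Corollary~\ref{cor:curved}).
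\item For $p\ge3$ the condition number for $\pad$ can be as large as $(p-1)\chi/8$ in a setting where $\vartheta=1$. For $\pv$ the exponent $1/(2p)$ is sharp, and uniformity in $\chi$ fails for $p=1$ (Section~\ref{sec:examples}).
\end{itemize}
The price is a more expensive setup than in \cite{KLSTV}, and a cost that grows with the number of patches meeting at a vertex.

Vertex-based decompositions go back to \cite{Pav94,AFW00}. They were combined with fast diagonalization for the de Rham complex in \cite{BF24}, and overlapping Schwarz methods for splines were analyzed in \cite{BCPS12}. Our contribution is the stability estimate. It rests on univariate cut-off operators that are bounded in $L^2$ uniformly in the degree and act in the same way, exactly or up to a high-order error, on the splines of degree $p$ and on those of degree $p-1$. The same operator can then be applied to all components of a 1-form, and it commutes with every constant matrix.

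Section~\ref{sec:forms} fixes the notation for the spline spaces and the macro mesh. Section~\ref{sec:precond} contains the cut-off operators, the main theorem, the local solvers and the operation count. Lower bounds are proved in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} collects some final comments.

\section{Discrete spline differential forms and mass matrices}\label{sec:forms}
We write $\|\cdot\|$ for unweighted $L^2$ norms and for the induced operator norms, $D$ for the distributional derivative in one variable, and $\mathbb{P}_r$ for the polynomials of degree at most $r$. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

\subsection{Single patch}
Let $\Xi$ be a $p$-open knot vector on $[0,1]$ whose interior knots $\xi$ have multiplicities $r_\xi\le p$. The nonempty knot spans are called elements. We denote by $S$ the space of splines of degree $p$ on $\Xi$, which are continuous, and by $S^-=DS$ the space of splines of degree $p-1$ with the same interior knots and multiplicities. Set
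\[
\cD:=\sspan\{\delta_\xi^{(i)}:\ \xi\text{ an interior knot},\ 0\le i<r_\xi\},
\]
where $\delta_\xi$ is the Dirac distribution at $\xi$. The truncated power bases show that
\begin{equation}\label{eq:char}
S=\{v\in L^2(0,1):D^{p+1}v\in\cD\},\qquad S^-=\{w\in L^2(0,1):D^pw\in\cD\}.
\end{equation}
Note that $\cD$ is invariant under multiplication by smooth functions.

Given such spaces $S_\ell$ and $S_\ell^-$ in the directions $\ell=1,2,3$, the spline 1-forms on $\widehat\Omega=(0,1)^3$ are the forms $\sum_k\widehat u_k\,\dd\widehat x_k$ with
\begin{equation}\label{eq:space}
\widehat u=(\widehat u_1,\widehat u_2,\widehat u_3)^\top\in(S_1^-\otimes S_2\otimes S_3)\times(S_1\otimes S_2^-\otimes S_3)\times(S_1\otimes S_2\otimes S_3^-).
\end{equation}
A patch is the image of $\widehat\Omega$ under an orientation-preserving bi-Lipschitz map $\mathbf{F}$. A 1-form $u$ on the patch is a spline 1-form if its pullback $\widehat u=(D\mathbf{F})^\top(u\circ\mathbf{F})$ satisfies \eqref{eq:space}.

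\subsection{Multi-patch}
Let $\overline\Omega$ be the union of the closures of disjoint patches $\Omega_s=\mathbf{F}_s(\widehat\Omega)$, $s=1,\dots,\nptc$. Degrees and knot vectors may change with the patch and the direction, subject to the usual condition under which interface degrees of freedom are merged \cite{BSV14}.

\begin{assumption}\label{ass:conf}
Two closed patches intersect in a union of common vertices, full edges and full faces. On each common edge or face, $\mathbf{F}_r^{-1}\circ\mathbf{F}_s$ is an isometry that carries the degrees and knot vectors of one patch to those of the other.
\end{assumption}

Let $\Gamma_D\subseteq\partial\Omega$ be a union of patch faces, possibly empty. We denote by $X$ the space of patchwise spline 1-forms whose tangential traces agree on common faces and vanish on $\Gamma_D$. For $\Gamma_D=\partial\Omega$ this is the space $X^1_{h,0}$ of \cite{KLSTV}. Its dimension is $\ndof$, and its basis $\mathcal{B}_{\mathrm{mp}}$ is obtained by gluing tensor-product B-splines with the appropriate signs. The matrix $\Me$ represents in this basis the bilinear form
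\[
a(u,v):=\sum_{s=1}^{\nptc}\int_{\widehat\Omega}\widehat u^\top\cC_s\,\widehat v\,\dd\xh,\qquad
\cC_s:=\det(D\mathbf{F}_s)\,D\mathbf{F}_s^{-1}(\epsilon\circ\mathbf{F}_s)D\mathbf{F}_s^{-\top},
\]
where each term uses the pullbacks by $\mathbf{F}_s$. We take $\epsilon$ bounded and uniformly positive definite, so that the same holds for each $\cC_s$.

The \emph{skewness} of a symmetric positive definite $3\times3$ matrix $\cA$ with diagonal part $\Delta$ is
\begin{equation}\label{eq:chi}
\chi(\cA):=\kappa_2\big(\Delta^{-1/2}\cA\,\Delta^{-1/2}\big).
\end{equation}
For scalar $\epsilon$, we have $\chi(\cC_s(\xh))=1$ exactly when the parametric lines through $\mathbf{F}_s(\xh)$ are orthogonal.

\subsection{Macro mesh}
In each direction of each patch we select a set $Y$ of knots containing $0$ and $1$. It divides $(0,1)$ into \emph{macro intervals} $I$, and $h_I$ denotes the length of the largest element in $I$. The direction is called \emph{uncut} if $Y=\{0,1\}$ and \emph{cut} otherwise.

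\begin{assumption}\label{ass:macro}
The sets $Y$ match on common edges and faces. Every macro interval $I$ of a cut direction satisfies $4(p+1)h_I\le|I|$, where $p$ is the degree in that direction.
\end{assumption}

The assumption always holds if all directions are uncut. A \emph{cell} is a set $Q=\mathbf{F}_s(\widehat Q)$, where $\widehat Q=I_1\times I_2\times I_3$ is a product of macro intervals. The vertices of the cells are the \emph{macro vertices}, and the \emph{star} $\omega_z$ of a macro vertex $z$ is the union of the closed cells that have $z$ as a vertex. Every cell lies in exactly eight stars.

With the absolute constant $c_*:=6\cdot10^4$, which we have not tried to optimize, we define
\begin{equation}\label{eq:eta}
\gamma_I:=c_*\,p\log p\;\frac{h_I}{|I|},\qquad \eta:=\max_I\,\max\{\gamma_I^{\,p},\gamma_I^{\,p+1}\}.
\end{equation}
The maximum runs over the macro intervals of the cut directions, each with its own degree. We set $\eta:=0$ if no direction is cut.

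\section{Preconditioning}\label{sec:precond}
A Schwarz estimate requires a stable splitting of each $u\in X$ into local pieces. If the components of $\widehat u$ are split and estimated separately, only the diagonal of the coefficient is controlled, and a factor $\chi$ is lost. We first construct univariate splittings that avoid this loss, and then turn to the preconditioner.

\subsection{Univariate cut-off operators}
\subsubsection{Uncut directions}
Here it is convenient to move the knot vector to $(-1,1)$. Let $\Pi_{p-2}$ and $\Pi^-$ be the $L^2$-orthogonal projections onto $\mathbb{P}_{p-2}$ and $S^-$. The following operator is a substitute for multiplication by $x$.

\begin{lemma}\label{lem:T}
Let $p\ge2$, and for $v\in L^2(-1,1)$ define
\begin{equation}\label{eq:T}
(Tv)(x):=xv(x)-\int_{-1}^x\big[\,p\,(v-\Pi_{p-2}v)+(v-\Pi^-v)\,\big]\,\dd t .
\end{equation}
Then $TS\subseteq S$, $TS^-\subseteq S^-$ and $\|T\|\le2$. Moreover, $(Tv)(\pm1)=\pm v(\pm1)$ for all $v\in S$.
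\end{lemma}

\begin{proof}
We use $D^n(xv)=xD^nv+nD^{n-1}v$. For $w\in S^-$ we have $\Pi^-w=w$, hence
\[
D^pTw=xD^pw+pD^{p-1}w-pD^{p-1}w=xD^pw\in\cD .
\]
For $v\in S$,
\[
D^{p+1}Tv=xD^{p+1}v+(p+1)D^pv-pD^pv-D^p(v-\Pi^-v)=xD^{p+1}v+D^p\Pi^-v\in\cD .
\]
The two inclusions follow from \eqref{eq:char}. Since $p\ge2$, both $\mathbb{P}_{p-2}$ and $S^-$ contain the constants. The integrand in \eqref{eq:T} therefore has mean zero, which gives the endpoint values.

To bound the norm, let $L_i$ be the orthonormal Legendre polynomials, set $c_i=(4i^2-1)^{-1/2}$ for $i\ge1$, and omit any term containing $L_{-1}$. Then
\begin{equation}\label{eq:legendre}
xL_i=(i+1)c_{i+1}L_{i+1}+ic_iL_{i-1}\quad(i\ge0),\qquad
\int_{-1}^xL_i\,\dd t=c_{i+1}L_{i+1}-c_iL_{i-1}\quad(i\ge1).
\end{equation}
Write $T=T_0-T_1$, where $T_1v=\int_{-1}^x(v-\Pi^-v)\,\dd t$. The function $v-\Pi^-v$ is orthogonal to $\mathbb{P}_1\subseteq S^-$. By \eqref{eq:legendre}, $T_1v$ is orthogonal to $L_0$ and
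\[
\|T_1\|\le c_2+c_3<0.43 .
\]
With $d_i=0$ for $i\le p-2$ and $d_i=p$ for $i\ge p-1$, we also obtain
\[
T_0L_i=(i+1-d_i)c_{i+1}L_{i+1}+(i+d_i)c_iL_{i-1}.
\]
Both coefficients are nonnegative, and the first is at most $(i+1)c_{i+1}\le1/\sqrt3$. For $i\ge2$ their sum is at most $(2i+1)c_i\le\sqrt{5/3}$. The sum is also below $\sqrt{5/3}$ for $i=0$, where it equals $c_1$, and for $i=1$ and $p\ge3$, where it equals $2c_2+c_1$.

Thus for $p\ge3$ the matrix of $T_0$ has column sums at most $\sqrt{5/3}$ and row sums at most $\sqrt{5/3}+1/\sqrt3$. Schur's test bounds $\|T_0\|^2$ by the product of these numbers, which is $(5+\sqrt5)/3<1.56^2$. Hence $\|T\|<2$.

For $p=2$ the same argument applies to the restriction of $T$ to the orthogonal complement of $L_1$. This restriction takes values orthogonal to $L_0$, while $TL_1=\sqrt3L_0$. Therefore $\|T\|\le2$ in this case too.
\end{proof}

\subsubsection{Cut directions}
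Inside a patch it is not enough to preserve endpoint values, since the pieces must have the full smoothness of the spline space. We achieve this at the price of an error of order $p$ in the mesh size.

We need a local projector. Consider a spline space of order $n\ge2$, that is, of degree $n-1$, on $(0,1)$, with largest element length $h$. By \cite[Theorem~4.41]{Sch07}, its B-splines $B_i$ have dual functionals $\lambda_i$ such that
\[
|\lambda_if|\le(2n+1)9^{n-1}|\supp B_i|^{-1/2}\|f\|_{L^2(\supp B_i)} .
\]
Let $\cQ f=\sum_i(\lambda_if)B_i$. For an element $K$, let $\widetilde K$ be the union of the supports of the B-splines that do not vanish on $K$. It extends at most $n-1$ elements beyond $K$ on each side. Since the B-splines are a nonnegative partition of unity,
\begin{equation}\label{eq:Qloc}
\|\cQ f\|_{L^2(K)}\le(2n+1)9^{n-1}\|f\|_{L^2(\widetilde K)} .
\end{equation}
For $f\in H^n(0,1)$, Taylor's formula gives a polynomial of degree $n-1$ whose $L^2(\widetilde K)$ distance from $f$ is at most $\frac{(2nh)^n}{n!}\|D^nf\|_{L^2(\widetilde K)}$. The operator $\cQ$ reproduces this polynomial, and each element lies in fewer than $2n$ of the sets $\widetilde K$. Hence
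\begin{equation}\label{eq:Qapp}
\|f-\cQ f\|\le\sqrt{2n}\,(2n+2)9^{n-1}(2\mathrm{e}h)^n\|D^nf\|\le(100h)^n\|D^nf\| .
\end{equation}

\begin{lemma}\label{lem:cut}
Let $p\ge2$, let the largest element of $\Xi$ have length $h\le1/(4p+4)$, and set $\gamma=c_*hp\log p$. There are linear operators $\Psi$ on $L^2(0,1)$, $\Phi:S\to S$ and $\Phi^-:S^-\to S^-$ such that $\|\Psi\|\le3$, $\|\Id-\Psi\|\le3$ and
\begin{equation}\label{eq:close}
\|\Phi v-\Psi v\|\le\gamma^{p+1}\|v\|,\qquad\|\Phi^-w-\Psi w\|\le\gamma^{p}\|w\|\qquad\forall\,v\in S,\ w\in S^- .
\end{equation}
Moreover, $\Phi v$ and $\Phi^-w$ vanish on the first element, and coincide with $v$ and $w$ on the last element.
\end{lemma}

The proof uses two classical functions: a cut-off obtained by repeated convolution, as in \cite[Section~1.3]{Hor}, and a filter built from the maximally flat polynomial that appears in \cite{Dau88}. The statement is akin to a superapproximation estimate \cite{NS74}, but it concerns two spaces at once and has order $p$ instead of one.

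\begin{proof}
Set $\Sigma=\sum_{i=1}^{p+1}1/i$ and $q=32(p+1)\Sigma$. For $p\ge2$ we have $p+1\le3p/2$ and $\Sigma\le3\log p$, so that $400\,qh\le\gamma$.
\begin{itemize}
\item \textbf{The cut-off function.}
Take a smooth nondecreasing function that equals $0$ on $(-\infty,7/16]$ and $1$ on $[9/16,\infty)$. Convolve it with the indicator functions, normalized to unit mass, of the centered intervals of lengths $b_i=1/(8i\Sigma)$, $i=1,\dots,p+1$. These lengths add up to $1/8$. The result $\rho$ is smooth, takes values in $[0,1]$, and equals $0$ on $(-\infty,3/8]$ and $1$ on $[5/8,\infty)$. The derivative of the $i$-th normalized indicator is a measure of total variation $2/b_i$. Hence $\|\rho^{(j)}\|_\infty\le(16\Sigma)^jj!$ for $j\le p+1$, and
\begin{equation}\label{eq:rho}
\binom nj\|\rho^{(j)}\|_\infty\le(q/2)^j,\qquad1\le j\le n\le p+1 .
\end{equation}

\item \textbf{The filter.}
Let $\psi$ be the symmetric hat function of unit mass supported in $[-1/q,1/q]$. Its Fourier transform is $\mathcal{F}\psi(\xi)=\big(\frac{2q}{\xi}\sin\frac{\xi}{2q}\big)^2$. It takes values in $[0,1]$ and satisfies $4\mathcal{F}\psi\le(4q/\xi)^2$ and $4(1-\mathcal{F}\psi)\le(\xi/q)^2$. The polynomial
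\[
B(t)=\sum_{i=p+1}^{2p+1}\binom{2p+1}{i}t^i(1-t)^{2p+1-i}
\]
satisfies $B(t)+B(1-t)=1$ and $0\le B(t)\le\min\{1,(4t)^{p+1}\}$ on $[0,1]$. Define $\varphi$ by $\mathcal{F}\varphi=B(\mathcal{F}\psi)$. It is a linear combination of the first $2p+1$ convolution powers of $\psi$, so it is supported in $[-1/16,1/16]$. Furthermore,
\[
0\le\mathcal{F}\varphi(\xi)\le\min\{1,(4q/|\xi|)^{2p+2}\},\qquad
0\le1-\mathcal{F}\varphi(\xi)\le\min\{1,(|\xi|/q)^{2p+2}\}.
\]
In particular, the moments of $\delta_0-\varphi$ vanish up to order $2p+1$. For $1\le j\le p+1$, its $j$-fold primitive $k_j$ starting from $-\infty$ is therefore also supported in $[-1/16,1/16]$, and $|\mathcal{F}k_j|=(1-\mathcal{F}\varphi)/|\xi|^j$. By Plancherel's theorem, for $f\in L^2(\mathbb{R})$ and $0\le i\le p+1$,
\begin{equation}\label{eq:filter}
D^j(k_j*f)=f-\varphi*f,\qquad\|k_j*f\|\le q^{-j}\|f\|,\qquad\|D^i(\varphi*f)\|\le(4q)^i\|f\| .
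\end{equation}

\item \textbf{The operator $\Psi$.}
For $n\in\{p,p+1\}$ and $v\in L^2(0,1)$, extended by zero, set
\[
R_nv=\sum_{j=1}^n(-1)^j\binom nj\,k_j*(\rho^{(j)}v),\qquad
G_nv=\sum_{j=1}^n(-1)^j\binom nj\,D^{n-j}\big(\varphi*(\rho^{(j)}v)\big).
\]
The function $R_nv$ is supported in $[1/4,3/4]$. From \eqref{eq:rho} and \eqref{eq:filter}, summing geometric series,
\begin{equation}\label{eq:RG}
\|R_n\|\le1,\qquad\|G_n\|\le\tfrac17(4q)^n,\qquad\|DG_n\|\le\tfrac17(4q)^{n+1}.
\end{equation}
The transposed Leibniz rule $\rho D^nv=\sum_{j=0}^n(-1)^j\binom njD^{n-j}(\rho^{(j)}v)$ and the first identity in \eqref{eq:filter} give
\begin{equation}\label{eq:comm}
D^n(\rho v+R_nv)=\rho D^nv-G_nv\qquad\text{in }(0,1).
\end{equation}
With $\Pi^-$ the $L^2(0,1)$-orthogonal projection onto $S^-$, we define
\[
\Psi v:=\rho v+R_{p+1}(v-\Pi^-v)+R_p\Pi^-v .
\]
Then $\|\Psi\|\le3$ and $\|\Id-\Psi\|\le3$. Moreover, $\Psi v=0$ on $(0,1/4)$ and $\Psi v=v$ on $(3/4,1)$.

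\item \textbf{Projection onto the splines.}
For $w\in S^-$, \eqref{eq:comm} gives
\[
D^p\Psi w=\big[\rho D^pw\big]-G_pw .
\]
For $v\in S$, put $w=\Pi^-v$ and apply \eqref{eq:comm} to $v-w$ with $n=p+1$ and to $w$ with $n=p$. The terms $\rho D^{p+1}w$ cancel, and
\[
D^{p+1}\Psi v=\big[\rho D^{p+1}v+\rho'D^pw\big]-G_{p+1}(v-w)-DG_pw .
\]
In both formulas the bracket belongs to $\cD$. By \eqref{eq:RG} the other terms belong to $L^2$, with total norm at most $(4q)^p\|w\|$ in the first formula and $(4q)^{p+1}\|v\|$ in the second. Taking primitives and using \eqref{eq:char}, we see that $\Psi v$ is the sum of an element of $S$ and a function $f\in H^{p+1}(0,1)$ with $\|D^{p+1}f\|\le(4q)^{p+1}\|v\|$. Let $\Phi v:=\cQ\Psi v$, where $\cQ$ is the local projector onto $S$. By \eqref{eq:Qapp},
\[
\|\Phi v-\Psi v\|=\|\cQ f-f\|\le(400\,qh)^{p+1}\|v\|\le\gamma^{p+1}\|v\| .
\]
We define $\Phi^-$ in the same way with the local projector onto $S^-$, which has order $p$, and obtain the second bound in \eqref{eq:close}. Finally, $(p+1)h\le1/4$. So $\widetilde K\subseteq[0,1/4]$ for the first element and $\widetilde K\subseteq[3/4,1]$ for the last one, and the remaining claims follow from \eqref{eq:Qloc}. \qedhere
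\end{itemize}
\end{proof}

The next lemma puts the two constructions in a common form.

\begin{lemma}\label{lem:split}
Consider one direction with degree $p\ge2$, knot vector $\Xi$ and set $Y$ as in Assumption~\ref{ass:macro}. There are linear operators $E_y:S\to S$ and $E_y^-:S^-\to S^-$, $y\in Y$, depending only on $(p,\Xi,Y)$, such that for all $v\in S$ and $w\in S^-$:
\begin{itemize}
\item[(a)] $\sum_yE_yv=v$ and $\sum_yE_y^-w=w$, and both $E_yv$ and $E_y^-w$ vanish on the macro intervals that do not have $y$ as an endpoint;
\item[(b)] for $t\in\{0,1\}$, the value $(E_yv)(t)$ is $v(t)$ if $y=t$ and zero otherwise;
\item[(c)] for each macro interval $I$ with endpoint $y$ there is an operator $\Psi_{y,I}$ on $L^2(I)$, independent of $v$ and $w$ and of norm at most $3$, with
\[
\|E_yv-\Psi_{y,I}(v|_I)\|_{L^2(I)}\le\eta\|v\|_{L^2(I)},\qquad
\|E_y^-w-\Psi_{y,I}(w|_I)\|_{L^2(I)}\le\eta\|w\|_{L^2(I)};
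\]
\item[(d)] the reflection $x\mapsto1-x$ transforms $E_y$ and $E_y^-$ into the operators associated with the point $1-y$ and the reflected data.
\end{itemize}
If the direction is uncut, then $E_y$ and $E_y^-$ are restrictions of a single operator $\Psi_y$ on $L^2(0,1)$, and
\begin{equation}\label{eq:five}
\|\Psi_0f\|^2+\|\Psi_1f\|^2\le\tfrac52\|f\|^2\qquad\forall f\in L^2(0,1).
\end{equation}
\end{lemma}

\begin{proof}
In an uncut direction, move the operator $T$ of Lemma~\ref{lem:T} back to $(0,1)$ and set $\Psi_0=(\Id-T)/2$ and $\Psi_1=(\Id+T)/2$. Properties (a)--(c) follow from that lemma. The left-hand side of \eqref{eq:five} equals $(\|f\|^2+\|Tf\|^2)/2$, which proves the inequality.

In a cut direction, apply Lemma~\ref{lem:cut}, after rescaling, to the restrictions of $S$ and $S^-$ to each macro interval. Define $E_yv$ as $\Phi v$ on the macro interval to the left of $y$, as $v-\Phi v$ on the one to the right of $y$, and as zero elsewhere. This function is a spline on each macro interval. It equals $v$ on the elements adjacent to $y$, and it vanishes on those adjacent to any other point of $Y$. Hence it belongs to $S$ and satisfies (b). Define $E_y^-$ likewise from $\Phi^-$. Then (a) is clear, and (c) holds with $\Psi_{y,I}=\Psi$ or $\Psi_{y,I}=\Id-\Psi$, by \eqref{eq:close} and \eqref{eq:eta}.

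To obtain (d), replace each operator by its average with the mirror image of the corresponding operator for the reflected data. By convexity, all the other properties are preserved.
\end{proof}

\subsection{Continuous Galerkin multi-patch preconditioner}
For each macro vertex $z$ let
\[
V_z:=\{u\in X:\ \supp u\subseteq\omega_z\}.
\]
By the local linear independence of B-splines, $V_z$ is spanned by the functions of $\mathcal{B}_{\mathrm{mp}}$ supported in $\omega_z$. Let $\mathbf{R}_z$ be the Boolean matrix that selects their coefficients.

\begin{definition}\label{def:prec}
For each cell $Q=\mathbf{F}_s(\widehat Q)$ and each vertex $z$ of $Q$, choose a constant symmetric positive definite matrix $\cA_{z,Q}$. Let $\mathbf{A}_z$ be the matrix of the local form
\[
\widetilde a_z(u,v):=\sum_{Q\subseteq\omega_z}\int_{\widehat Q}\widehat u^\top\cA_{z,Q}\,\widehat v\,\dd\xh,\qquad u,v\in V_z .
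\]
The vertex-based additive Schwarz preconditioner is given by
\[
\pv^{-1}:=\sum_z\mathbf{R}_z^\top\mathbf{A}_z^{-1}\mathbf{R}_z .
\]
We set $\chi:=\max_{z,Q}\chi(\cA_{z,Q})$ and $\vartheta:=\beta/\alpha$, where $\alpha,\beta>0$ are the best constants such that, for all $z$ and $Q$,
\begin{equation}\label{eq:osc}
\alpha\,\cA_{z,Q}\le\cC_s(\xh)\le\beta\,\cA_{z,Q}\qquad\text{for almost every }\xh\in\widehat Q .
\end{equation}
\end{definition}

The matrices on different cells are chosen independently. Thus $\vartheta$ only has to account for the relative variation of the coefficient inside a cell. We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:conf} and~\ref{ass:macro} hold, and let all spline degrees be at least two.
\begin{itemize}
\item[(i)] If the cells are the patches and $\cA_{z,Q}$ does not depend on $z$, then
\[
\kappa_2\big(\pv^{-1/2}\Me\pv^{-1/2}\big)\le125\,\vartheta .
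\]
\item[(ii)] In general, there is an absolute constant $C$ such that
\[
\kappa_2\big(\pv^{-1/2}\Me\pv^{-1/2}\big)\le C\,\vartheta\,\big(1+\chi\,\eta^2(1+\eta)^4\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
We use the basic identity of additive Schwarz theory \cite[Lemma~2.5]{TW05}. If $X=\sum_zV_z$, then $\pv^{-1}$ is positive definite, and every $u\in X$ with coefficient vector $\mathbf{u}$ satisfies
\begin{equation}\label{eq:asm}
\mathbf{u}^\top\pv\mathbf{u}=\min\Big\{\sum_z\widetilde a_z(u_z,u_z):\ u=\sum_zu_z,\ u_z\in V_z\Big\}.
\end{equation}
We construct a decomposition, and then bound this quantity from both sides.
\begin{itemize}
\item \textbf{Conforming decomposition.}
Let $u\in X$. On a patch with $z=\mathbf{F}_s(y_1,y_2,y_3)$, define $u_z$ by its pullback
\begin{equation}\label{eq:uz}
\widehat u_z:=\Big((E^-_{y_1}\otimes E_{y_2}\otimes E_{y_3})\widehat u_1,\ \
(E_{y_1}\otimes E^-_{y_2}\otimes E_{y_3})\widehat u_2,\ \
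(E_{y_1}\otimes E_{y_2}\otimes E^-_{y_3})\widehat u_3\Big)^\top,
\end{equation}
with the operators of Lemma~\ref{lem:split} for the three directions. On the patches whose closure does not contain $z$, set $u_z:=0$. By (a), $u_z$ is a patchwise spline 1-form supported in $\omega_z$, and $u=\sum_zu_z$.

We check that $u_z\in X$. Consider a face of a patch, say the image of $\{\widehat x_3=t\}$ with $t\in\{0,1\}$. The tangential trace consists of the first two components, and on both of them \eqref{eq:uz} acts by $E_{y_3}$ in the normal direction. By (b), the trace of $u_z$ vanishes if $z$ does not lie on the closed face. Otherwise it equals
\[
(E^-_{y_1}\otimes E_{y_2})\widehat u_1(\cdot,\cdot,t)\,\dd\widehat x_1+(E_{y_1}\otimes E^-_{y_2})\widehat u_2(\cdot,\cdot,t)\,\dd\widehat x_2 .
\]
This expression is linear in the trace of $u$, and apart from $z$ it involves only the degrees, knots and sets $Y$ of the face. It is compatible with exchanging the two coordinates and, by (d), with reflecting either of them. It is therefore compatible with every isometry of the square. By Assumptions~\ref{ass:conf} and~\ref{ass:macro}, the two traces of $u_z$ on a common face agree. The trace also vanishes on $\Gamma_D$. Thus $u_z\in V_z$.

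\item \textbf{Stable decomposition.}
Fix a cell with $\widehat Q=I_1\times I_2\times I_3$ and one of its vertices $z$. Write $\cA=\cA_{z,Q}$ and $\|f\|_{\cA}=\|\cA^{1/2}f\|_{L^2(\widehat Q)}$. Let
\[
\Psi_z:=\Psi_{y_1,I_1}\otimes\Psi_{y_2,I_2}\otimes\Psi_{y_3,I_3}
\]
act on vector fields component by component. Since the same operator is applied to all components and $\cA$ is constant,
\begin{equation}\label{eq:key}
\cA^{1/2}\,\Psi_z\widehat u=\Psi_z\big(\cA^{1/2}\widehat u\big).
\end{equation}

In case (i) we have $\widehat u_z=\Psi_z\widehat u$, and $\cA$ is the same for the eight vertices of the cell. We apply \eqref{eq:five} in each of the three variables to the components of $\cA^{1/2}\widehat u$. By \eqref{eq:key}, this yields $\sum_z\|\widehat u_z\|_{\cA}^2\le(5/2)^3\|\widehat u\|_{\cA}^2$. Summing over the cells and using \eqref{eq:osc}, we find
\begin{equation}\label{eq:sd1}
\sum_z\widetilde a_z(u_z,u_z)\le\frac{125}{8\alpha}\,a(u,u).
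\end{equation}

In case (ii), \eqref{eq:key} gives $\|\Psi_z\widehat u\|_{\cA}\le27\|\widehat u\|_{\cA}$. Let $g=\widehat u_z-\Psi_z\widehat u$ on $\widehat Q$. By (c), each univariate factor in \eqref{eq:uz} acts on the splines restricted to $I_\ell$ as $\Psi_{y_\ell,I_\ell}$ plus an operator of norm at most $\eta$. Expanding the tensor products, we get
\[
\|g_k\|_{L^2(\widehat Q)}\le\big((3+\eta)^3-27\big)\|\widehat u_k\|_{L^2(\widehat Q)}\le27\zeta\,\|\widehat u_k\|_{L^2(\widehat Q)},\qquad\zeta:=\eta(1+\eta)^2,
\]
for $k=1,2,3$. If $\Delta$ is the diagonal part of $\cA$, then $\lambda_-\Delta\le\cA\le\lambda_+\Delta$ with $\lambda_+/\lambda_-\le\chi$. Therefore
\[
\|g\|_{\cA}^2\le\lambda_+\|g\|_\Delta^2\le\lambda_+(27\zeta)^2\|\widehat u\|_\Delta^2\le\chi\,(27\zeta)^2\|\widehat u\|_{\cA}^2 .
\]
It follows that $\|\widehat u_z\|_{\cA}^2\le2\cdot27^2(1+\chi\zeta^2)\|\widehat u\|_{\cA}^2$. We use \eqref{eq:osc} and sum over the cells and their eight vertices:
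\begin{equation}\label{eq:sd2}
\sum_z\widetilde a_z(u_z,u_z)\le\frac{16\cdot27^2}{\alpha}\,(1+\chi\zeta^2)\,a(u,u).
\end{equation}

\item \textbf{Finite overlap and local stability.}
Let now $u=\sum_zv_z$ be any decomposition with $v_z\in V_z$. On each cell at most eight terms are nonzero, however many patches meet at an edge or a vertex. The pointwise Cauchy--Schwarz inequality and \eqref{eq:osc} give
\begin{equation}\label{eq:upper}
a(u,u)\le8\sum_za(v_z,v_z)\le8\beta\sum_z\widetilde a_z(v_z,v_z).
\end{equation}
\end{itemize}
By \eqref{eq:asm} and \eqref{eq:upper}, the largest eigenvalue of $\pv^{-1}\Me$ is at most $8\beta$. By \eqref{eq:asm} again, the reciprocal of the smallest eigenvalue is at most the constant in \eqref{eq:sd1} or in \eqref{eq:sd2}. This proves (i), and (ii) with $C=2\cdot6^6$.
\end{proof}

\begin{remark}\label{rem:compare}
Part (i) needs no quasi-uniformity and no smoothness of the coefficient. Already with suitable multiples of the identity as frozen matrices one has
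\[
\vartheta\le\max_s\frac{\operatorname{ess\,sup}\lambda_{\max}(\cC_s)}{\operatorname{ess\,inf}\lambda_{\min}(\cC_s)} .
\]
Compared with \eqref{eq:old}, the degrees, the numbers $\nadj$ and $\nint$ and the jumps between patches have disappeared. If each $\mathbf{F}_s$ is affine and $\epsilon$ is constant on each patch, the choice $\cA_{z,Q}=\cC_s$ gives $\vartheta=1$. The bound is then $125$ for all shapes of the patches and all material tensors.
\end{remark}

\begin{remark}\label{rem:fixedp}
Suppose that all degrees equal $p$ and that $h_I/|I|\le h/H$ in the cut directions. By Assumption~\ref{ass:macro}, $\gamma_I$ is bounded in terms of $p$ alone. Part (ii) therefore gives the bound $C(p)\,\vartheta\,\big(1+\chi(h/H)^{2p}\big)$. Proposition~\ref{prop:sharp} shows that this dependence on $\chi$ and $h/H$ is attained.
\end{remark}

\begin{remark}
The dual space $\widetilde X^1_h$ of \cite{KLSTV} has the form considered here, with $\Gamma_D=\emptyset$ and all degrees lowered by one. Theorem~\ref{thm:main} applies to its mass matrix if the primal splines are $C^1$ and of degree at least three. For the discontinuous Galerkin formulation of \cite{KLSTV}, the theorem can be applied to each patch separately.
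\end{remark}

\subsection{Local solvers}\label{sec:local}
In this subsection and the next we assume that, for fixed $z$, the matrix $\cA_{z,Q}$ is the same for all cells of one patch. Fix $z$ and a patch whose closure contains it, and call this matrix $\cA$. The cells of the patch that lie in $\omega_z$ form the image of a closed box $J_1\times J_2\times J_3$.

Let $U_\ell$ consist of the splines of $S_\ell$ that are supported in $J_\ell$ and vanish at $0$ and $1$. Let $U_\ell^-$ consist of the splines of $S_\ell^-$ supported in $J_\ell$. Replacing $S_\ell,S_\ell^-$ by $U_\ell,U_\ell^-$ in \eqref{eq:space} gives the \emph{interior} subspace of $V_z$ for this patch. The basis functions of $V_z$ that belong to no interior subspace have a nonzero trace on some patch face, and we call them \emph{skeleton} functions.

The interior problem is solved by a variant of fast diagonalization \cite{LRT64,ST16}. For constant coefficients, it extends the two-component solver of \cite[Section~3.1.2]{KLSTV} to a full matrix $\cA$. We orthonormalize the bases of $U_\ell$ and $U_\ell^-$ in $L^2$ and compute the singular value decomposition of the mixed Gram matrix. This gives the principal vectors of the two spaces \cite{BG73}, that is, orthonormal bases $\{e_{\ell,i}\}$ of $U_\ell$ and $\{e^-_{\ell,i}\}$ of $U_\ell^-$ with
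\[
\int_0^1e_{\ell,i}\,e^-_{\ell,j}\,\dd x=\sigma_{\ell,i}\,\delta_{ij}.
\]
To a multi-index $(i_1,i_2,i_3)$ we associate those of the three forms
\[
(e^-_{1,i_1}\otimes e_{2,i_2}\otimes e_{3,i_3})\,\dd\widehat x_1,\qquad
(e_{1,i_1}\otimes e^-_{2,i_2}\otimes e_{3,i_3})\,\dd\widehat x_2,\qquad
(e_{1,i_1}\otimes e_{2,i_2}\otimes e^-_{3,i_3})\,\dd\widehat x_3
\]
whose factors exist. Together they are a basis of the interior subspace. Forms with different multi-indices are $\widetilde a_z$-orthogonal. For one multi-index, writing $\sigma_\ell=\sigma_{\ell,i_\ell}$, the Gram matrix is
\[
\begin{bmatrix}
\cA_{1,1}&\sigma_1\sigma_2\cA_{1,2}&\sigma_1\sigma_3\cA_{1,3}\\
\sigma_1\sigma_2\cA_{1,2}&\cA_{2,2}&\sigma_2\sigma_3\cA_{2,3}\\
\sigma_1\sigma_3\cA_{1,3}&\sigma_2\sigma_3\cA_{2,3}&\cA_{3,3}
\end{bmatrix}
\]
or a principal submatrix of it. The inverse of the interior block of $\mathbf{A}_z$ is therefore $\mathbf{W}\mathbf{B}^{-1}\mathbf{W}^\top$. Here the change of basis $\mathbf{W}$ is a Kronecker product for each component, and $\mathbf{B}$ is, up to a permutation, block diagonal with blocks of order at most three.

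The full local problem is solved by static condensation. The Schur complement on the skeleton unknowns is assembled patch by patch and factorized once. A solve with $\mathbf{A}_z$ then takes two interior solves per patch, products with the coupling blocks, and one solve with the factorized Schur complement.

\subsection{Computational complexity}\label{sec:cost}
Let $m>p$ be the largest dimension of a univariate space $S$ restricted to a macro interval, and let $\ncell$ be the number of cells. Let $\nu_z$ be the number of closed patches containing $z$, and set $\nu=\max_z\nu_z$. Then $\sum_z\nu_z\le8\ncell$. All constants hidden in the $\cO$ symbols below are absolute.

The univariate matrices of Section~\ref{sec:local} have order at most $2m$, and their assembly and decomposition cost $\cO(m^4)$ floating-point operations. By the Kronecker structure, an interior solve and a product with a coupling block also cost $\cO(m^4)$. Each patch contributes $\cO(m^2)$ skeleton unknowns to $V_z$. Hence the Schur complement is assembled in $\cO(\nu_zm^6)$ operations and factorized in $\cO(\nu_z^3m^6)$, and a solve with it costs $\cO(\nu_z^2m^4)$. Summing over $z$ gives the first column of Table~\ref{tab:cost}.

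\begin{table}[htbp]
\centering
\begin{tabular}{rcc}
\toprule
& General macro mesh & If $m^3\ncell=\cO(\ndof)$\\
\midrule
Setup & $\cO(\nu^2m^6\ncell)$ & $\cO(\nu^2m^3\ndof)$\\
Application & $\cO(\nu\,m^4\ncell)$ & $\cO(\nu\,m\,\ndof)$\\
\bottomrule
\end{tabular}
\caption{Operation counts for $\pv$.}
\label{tab:cost}
\end{table}

Suppose that $\nu$ is bounded and that the cells are the patches, each with about $N_s$ unknowns evenly distributed among the directions. One application then costs $\cO(N_s^{4/3})$ per patch, as for the block Kronecker preconditioner of \cite{KLSTV}. The setup costs $\cO(N_s^2)$ per patch, and is performed once for the whole time integration. Cutting the patches reduces both costs, and it also allows a smaller $\vartheta$.

\begin{corollary}\label{cor:curved}
Let Assumption~\ref{ass:conf} hold, let every $\cC_s$ be continuous on $[0,1]^3$, and set $\chi_*=\max_{s,\xh}\chi(\cC_s(\xh))$. In every direction use degree $p\ge2$ and $\nsub$ equal elements with simple interior knots, and set
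\[
m_0:=\big\lceil c_*\,\chi_*^{1/(2p)}\,p\log p\big\rceil .
\]
The macro mesh and the frozen matrices can be chosen so that the setup of $\pv$ costs $\cO(\nu^2m_0^3\ndof)$, one application costs $\cO(\nu\,m_0\ndof)$, and
\[
\kappa_2\big(\pv^{-1/2}\Me\pv^{-1/2}\big)\le17\,C\,\vartheta,
\]
with the absolute constant $C$ of Theorem~\ref{thm:main}. Moreover, there is $\delta>0$, depending only on the functions $\cC_s$, such that $\vartheta\le2$ whenever $p\log p\le\delta\,\nsub$.
\end{corollary}

\begin{proof}
If $\nsub<4m_0$, leave all directions uncut. Otherwise place $\lfloor\nsub/(2m_0)\rfloor-1$ macro intervals of $m_0$ elements at each end of $(0,1)$. The remaining central interval has between $2m_0$ and $4m_0$ elements. The partition is symmetric and $m_0\ge4(p+1)$, so Assumption~\ref{ass:macro} holds. On the cells of $\Omega_s$ take $\cA_{z,Q}=\cC_s(\mathbf{F}_s^{-1}(z))$.

Then $\chi\le\chi_*$, and $\gamma_I\le\chi_*^{-1/(2p)}\le1$ in the cut directions. Hence $\eta\le\chi_*^{-1/2}\le1$ and $\chi\eta^2(1+\eta)^4\le16$, and Theorem~\ref{thm:main}(ii) gives the bound.

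We have $m\le4m_0+p\le5m_0$ and $m^3\ncell=\cO(\nptc(\nsub+p)^3)$. Counting the basis functions with zero trace on the patch boundaries gives $\ndof\ge3\nptc(\nsub+p-2)^3$. Since $\nsub+p\ge3$, the second column of Table~\ref{tab:cost} applies.

Finally, the sides of each $\widehat Q$ have length at most $4m_0/\nsub\le8c_*\chi_*^{1/4}\,p\log p/\nsub$. The functions $\cC_s$ are uniformly continuous and uniformly positive definite. So $\alpha\ge3/4$ and $\beta\le3/2$ in \eqref{eq:osc} when this length is small enough.
\end{proof}

For comparison, a product with the assembled matrix $\Me$ costs $\cO(p^3\ndof)$ operations. For bounded $\nu$, the application cost in Corollary~\ref{cor:curved} is within this order as long as $\chi_*\le(p^2/\log p)^{2p}$.

\section{Analytical examples}\label{sec:examples}
We now prove three lower bounds. The patches are cubes, and the permittivity is the constant tensor
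\begin{equation}\label{eq:eps}
\epsilon=\begin{bmatrix}1&-\tau&0\\-\tau&1&0\\0&0&1\end{bmatrix},\qquad0\le\tau<1,\qquad\chi=\chi(\epsilon)=\frac{1+\tau}{1-\tau}.
\end{equation}
Up to a scalar factor, the same matrices $\Me$ arise from unit permittivity on an affinely skewed domain. This is the coefficient of \cite[Example~4.3]{OB26}, for which the weight-adjusted preconditioner on a single patch gives the condition number $1/(1-\tau^2)\ge\chi/4$. For $\pv$ we take $\cA_{z,Q}=\cC_s$, so that $\widetilde a_z=a$ on $V_z$ and $\vartheta=1$.

\subsection{Example 1: Patch-based subspaces}
The preconditioner $\pad$ of \cite{KLSTV} uses the subspaces $V_s$ spanned by the functions of $\mathcal{B}_{\mathrm{mp}}$ that do not vanish on $\Omega_s$. Its local form $\widetilde a_s$ is the contribution of the patch $\Omega_s$ to $a$.

\begin{proposition}\label{prop:old}
Let $\Omega_s=(1-s,2-s)\times(0,1)^2$ for $s=1,\dots,\nptc$, with $\nptc\ge2$, be parametrized by translations. Take one element per patch, degree $p\ge3$, $\Gamma_D=\partial\Omega$ and $\epsilon$ as in \eqref{eq:eps}. Then
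\[
\kappa_2\big(\pad^{-1/2}\Me\pad^{-1/2}\big)\ge\frac{(p-1)\,\chi}{8},
\qquad\text{whereas}\qquad
\kappa_2\big(\pv^{-1/2}\Me\pv^{-1/2}\big)\le125 .
\]
\end{proposition}

\begin{proof}
The second bound is Theorem~\ref{thm:main}(i). For the first, note that $3p(p-1)^2$ basis functions are supported in $\overline\Omega_1$, while only $2p(p-1)$ are attached to the interface $x_1=0$. So there is a nonzero $v\in X$ supported in $\overline\Omega_1$ and $a$-orthogonal to all $V_s$ with $s\ge2$. Since $\widetilde a_1(v,\cdot)=a(v,\cdot)$ on $V_1$, it is an eigenfunction of $\pad^{-1}\Me$ with eigenvalue one. Hence $\lambda_{\min}\le1$.

The reproducing kernel of $\mathbb{P}_{p-1}$ in $L^2(0,1)$ equals $p^2$ at $(0,0)$ and $(1,1)$, and $\pm p$ at $(0,1)$. The polynomial $\phi\in\mathbb{P}_{p-1}$ of least norm with $\phi(0)=1$ and $\phi(1)=0$ therefore has $\|\phi\|^2=p^2/(p^4-p^2)=1/(p^2-1)$. Let $b(x)=x(1-x)$, which lies in $\mathbb{P}_{p-1}$. The form
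\[
u=\begin{cases}
\phi(x_1)\,b(x_2)\,b(x_3)\,(\dd x_1+\dd x_2)&\text{in }\Omega_1,\\
(1+x_1)^p\,b(x_2)\,b(x_3)\,\dd x_2&\text{in }\Omega_2,\\
0&\text{elsewhere}
\end{cases}
\]
belongs to $V_1$, because $(1+x_1)^p$ is the B-spline of $\Omega_2$ attached to the interface. We have $\widetilde a_1(u,u)=2(1-\tau)\|b\|^4/(p^2-1)$, and the contribution of $\Omega_2$ gives $a(u,u)\ge\|b\|^4/(2p+1)$. By the analogue of \eqref{eq:asm} for $\pad$,
\[
\lambda_{\max}\ge\frac{a(u,u)}{\widetilde a_1(u,u)}\ge\frac{p^2-1}{2(1-\tau)(2p+1)}\ge\frac{p-1}{4(1-\tau)}\ge\frac{(p-1)\chi}{8}. \qedhere
\]
\end{proof}

Thus neither the degree nor the skewness can be removed from the constant in \eqref{eq:old} by a sharper analysis of $\pad$, even with exact patch solvers and no coefficient jumps.

\subsection{Example 2: Size of the macro cells}
\begin{proposition}\label{prop:sharp}
Let $\Omega=(0,1)^3$ be a single patch parametrized by the identity, with $\Gamma_D=\emptyset$ and $\epsilon$ as in \eqref{eq:eps}. Take degree $p\ge1$, simple uniform knots of spacing $h$, and a uniform macro mesh of spacing $H$ with $4(p+1)h\le H\le1/3$. Then
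\[
\kappa_2\big(\pv^{-1/2}\Me\pv^{-1/2}\big)\ge\frac{\chi}{32}\Big(\frac{h}{8H}\Big)^{2p}.
\]
\end{proposition}

\begin{proof}
Every basis function is supported in some star, so \eqref{eq:asm} holds, also for $p=1$. Let $v\in V_z$ and fix $x_2$ and $x_3$. As a function of $x_1$, the component $v_2$ belongs to $H^p(0,1)$ and vanishes outside an interval of length at most $2H<1$. Taylor's formula at an endpoint of this interval that lies inside $(0,1)$ gives
\[
\|v_2\|\le\frac{(2H)^p}{p!}\,\|\partial_1^pv_2\| .
\]
On each element $K$, the component $v_1$ has degree at most $p-1$ in $x_1$. The norm of $v_1-v_2$ on $K$ is thus at least that of the Legendre component of degree $p$ of $v_2$:
\[
\|v_1-v_2\|_{L^2(K)}\ge\frac{p!\,h^p}{(2p)!\sqrt{2p+1}}\,\|\partial_1^pv_2\|_{L^2(K)} .
\]
We combine these bounds, use $\binom{2p}{p}\sqrt{2p+1}\le4^p$, and integrate in $x_2$ and $x_3$. With norms now taken over $\Omega$, the result is $\|v_2\|\le(8H/h)^p\|v_1-v_2\|$. Since
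\[
v^\top\epsilon\,v=\tfrac{1+\tau}{2}(v_1-v_2)^2+\tfrac{1-\tau}{2}(v_1+v_2)^2+v_3^2,
\]
we conclude that $a(v,v)\ge\frac{1+\tau}{2}\big(\frac{h}{8H}\big)^{2p}\|v_2\|^2$ for all $v\in V_z$.

The constant form $u=\dd x_1+\dd x_2$ has $a(u,u)=2(1-\tau)$. For any decomposition $u=\sum_zu_z$, finite overlap gives $1\le8\sum_z\|(u_z)_2\|^2$. Hence
\[
\sum_za(u_z,u_z)\ge\frac{1+\tau}{16}\Big(\frac{h}{8H}\Big)^{2p}=\frac{\chi}{32}\Big(\frac{h}{8H}\Big)^{2p}a(u,u).
\]
By \eqref{eq:asm}, the factor on the right is a lower bound for $1/\lambda_{\min}$. Testing \eqref{eq:asm} with a nonzero element of one $V_z$ gives $\lambda_{\max}\ge1$.
\end{proof}

Together with Remark~\ref{rem:fixedp}, this shows that for each fixed $p\ge2$ the condition number in this example has exact order $1+\chi(h/H)^{2p}$. To keep it bounded, the number of elements per macro interval must grow like $\chi^{1/(2p)}$, as it does in Corollary~\ref{cor:curved}.

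\subsection{Example 3: Degree one}
Take $p=1$, $H=1/3$ and $h=1/24$ in Proposition~\ref{prop:sharp}, and regard the $27$ cells as separate affine patches. Splines of degree one are only continuous at the knots, so this changes neither $X$ nor the subspaces $V_z$. All hypotheses of Theorem~\ref{thm:main}(i) except the one on the degree now hold, with $\vartheta=1$. Yet the condition number is at least $2^{-17}\chi$, which is unbounded as $\tau\to1$. The restriction to degrees at least two is therefore necessary.

\section{Conclusions}\label{sec:conclusions}
We have analyzed a vertex-based additive Schwarz preconditioner for the mass matrix of isogeometric 1-forms of degree at least two on conforming multi-patch domains. With whole patches as cells, its condition number is at most $125\,\vartheta$. The geometry and the material enter only through the relative variation $\vartheta$ of the coefficient inside a patch, and the degree, the knots and the patch layout do not enter. For patchwise continuous coefficients and sufficiently fine uniform meshes of maximal smoothness, smaller cells give a bound by an absolute constant, at a cost linear in the number of unknowns.

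The factor $\vartheta$ remains when the macro mesh does not resolve the coefficient. The constants proved for cut patches are large, so that this part of the result is asymptotic in nature. We have not carried out numerical experiments, which would be needed to choose the cell size in practice and to compare running times with those of \cite{KLSTV,OB26}.

\end{document}
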